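Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# An Elementary Proof of Bertsekas's Estimates for Second-Order Multiplier Methods

**Abstract.** We give a short, self-contained proof of Bertsekas's proposition on first-order and second-order multiplier updates with inexact minimization. The setting is an equality-constrained problem with locally Lipschitz Hessians, independent constraint gradients, and second-order sufficiency. The multiplier ranges over a bounded set, and the penalty parameter is sufficiently large. Completing a square reduces the analysis to one fixed penalty parameter, after which one Taylor inequality gives all three error estimates. No implicit function theorem or fixed-point theorem is used.

**Key Words.** Augmented Lagrangians, multiplier methods, inexact minimization, error estimates.

## 1. Problem Formulation and Main Result

Given $f:R^n\to R$ and $h=(h_1,\ldots,h_m)':R^n\to R^m$, we study a local solution $x^*$ of

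$$\text{minimize } f(x),\qquad \text{subject to } h(x)=0. \tag{1}$$

The associated augmented Lagrangian is

$$L_c(x,y)=f(x)+y'h(x)+\tfrac12c|h(x)|^2. \tag{2}$$

Vectors are columns, primes indicate transposes, and $|\cdot|$ stands for the Euclidean norm or the induced matrix norm. The operators $\nabla$, $\nabla^2$ act on $x$ only, and the $i$th column of $\nabla h$ is $\nabla h_i$.

**Assumption 1.1.** Near $x^*$, the second derivatives of $f$ and $h$ exist and are Lipschitz continuous. The matrix $\nabla h(x^*)$ has rank $m$, and the Lagrange multiplier $y^*$, determined by $\nabla L_0(x^*,y^*)=0$, satisfies

$$p'\nabla^2L_0(x^*,y^*)p>0\qquad\text{whenever}\quad p\ne0,\quad \nabla h(x^*)'p=0.$$

A step of a multiplier method computes a point $x$ at which $a=\nabla L_c(x,y)$ is small. It then replaces $y$ by the first-order update

$$\tilde y=y+ch(x) \tag{3}$$

or by the second-order update

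$$\hat y=y+(N'B^{-1}N)^{-1}[h(x)-N'B^{-1}a],\qquad N=\nabla h(x),\quad B=\nabla^2L_c(x,y). \tag{4}$$

The proposition below, which bounds the errors in $x$, $\tilde y$, and $\hat y$, is due to Bertsekas (Ref. 1, Proposition 1.1). His note proves only the last estimate, (8). It takes part (a) and the estimates (6), (7) from Bertsekas (Refs. 2–3) and Polyak and Tretyakov (Ref. 4). It combines these with the convergence theorem for Newton's method and a lemma whose proof is left to a working paper.

The standard later route to (a), (6), (7) applies the implicit function theorem to a primal-dual system with $1/c$ among its parameters, and then bounds the inverse Jacobians uniformly (Ref. 5, Chapter 2). That route also allows $|y-y^*|$ to grow in proportion to $c$, an extension considered neither in Ref. 1 nor here.

We prove the whole proposition directly, with two simplifications. First, completing a square shows that every solution of $\nabla L_c(x,y)=a$ in a fixed ball is the strict minimizer of one and the same function. This gives uniqueness and positive definiteness together, and leaves existence to minimization over a compact set. Second, (6) and (7) need no sensitivity analysis of their own, because they follow from the Taylor inequality that gives (8). At no point must we bound the inverse of a matrix containing $c$ or $1/c$ as a parameter.

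The individual tools have precedents, and the contribution is their combination into a short complete proof. The choice of the fixed penalty parameter is the Finsler–Debreu argument (Ref. 6). The completed square is a form of the relation between different penalty parameters that underlies Rockafellar's work on duality and hidden convexity (Refs. 7–8). Existence by minimization over a ball is customary for penalty methods (see Ref. 3 and Ref. 9, Section 4.3.1). Obtaining rates from a primal-dual error bound is also an established technique (Ref. 10). The interpretation of (4) as a primal-dual Newton step comes from Tapia (Ref. 11) and Ref. 1; the form we need is verified at the end of Section 2.

**Proposition 1.1.** Under Assumption 1.1, there are a closed ball $X$ centered at $x^*$ and constants $M,\hat M$, depending only on $f,h,x^*$, with the following property. For each bounded set $Y\subset R^m$ and all $\gamma,\delta\ge0$, there is $c^*>0$ such that (a) and (b) hold whenever

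$$c>c^*,\qquad y\in Y,\qquad a\in R^n,\qquad |a|\le\gamma/c.$$

(a) The equation

$$\nabla L_c(x,y)=a \tag{5}$$

has exactly one solution $x=x_a(y,c)$ in the interior of $X$. At this solution, $\nabla h(x)$ has rank $m$ and $\nabla^2L_c(x,y)$ is positive definite.

(b) If this solution also satisfies $|a|\le\delta|h(x)|$, then, with $\tilde y$ and $\hat y$ given by (3) and (4),

$$|x-x^*|\le M(1+\delta)|y-y^*|/c, \tag{6}$$

$$|\tilde y-y^*|\le M(1+\delta)|y-y^*|/c, \tag{7}$$

$$|\hat y-y^*|\le \hat M(1+\delta)^2|y-y^*|^2/c^2. \tag{8}$$

In Ref. 1, the updates are written $y_a(y,c)$ and $\hat y_a(y,c)$, the factor is $2\delta+1$ instead of $1+\delta$, and $M,\hat M$ may depend on $Y,\gamma,\delta$. The statement above therefore contains the original one.

## 2. Proof of Proposition 1.1

**Notation.** Write $z=(x,v)\in R^n\times R^m$ and $z^*=(x^*,y^*)$. For a scalar $b$ to be fixed below, let

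$$F(z)=\begin{bmatrix}\nabla L_b(x,v)\\ h(x)\end{bmatrix},\qquad J(z)=\begin{bmatrix}H&N\\ N'&0\end{bmatrix},$$

where $H=\nabla^2L_b(x,v)$ and $N=\nabla h(x)$. Thus $J$ is the Jacobian of $F$, and $F(z^*)=0$.

We begin with local facts that do not involve $c$ or $y$.

**Lemma 2.1.** Under Assumption 1.1, there are $b,K,\epsilon,\rho>0$ with the following property. Let $X$ be the closed ball of radius $\rho$ about $x^*$. If $x\in X$, $v\in R^m$, and $|\nabla L_b(x,v)|\le\epsilon$, then $N$ has rank $m$, $\nabla^2L_b(\cdot,v)$ is positive definite throughout $X$, $J(z)$ is invertible, and

$$|z-z^*-J(z)^{-1}F(z)|\le K|z-z^*|^2, \tag{9}$$

$$|z-z^*|\le2K|F(z)|. \tag{10}$$

**Proof.** The matrix $\nabla^2L_b(x^*,y^*)$ is positive definite for some $b>0$. Otherwise, there would be unit vectors $p_j$ with

$$p_j'\nabla^2L_0(x^*,y^*)p_j+j|\nabla h(x^*)'p_j|^2\le0,\qquad j=1,2,\ldots,$$

and any limit point of $\{p_j\}$ would violate Assumption 1.1. Fix such a $b$.

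Take a closed ball $U$ about $z^*$ on which $H$ is positive definite, $N$ has rank $m$, and $J$ is Lipschitz continuous. On $U$, the equations $Hp+Nq=0$, $N'p=0$ give $p'Hp=0$, hence $p=0$ and $q=0$. So $J^{-1}$ exists on $U$, and it is bounded by compactness. Since

$$z-z^*-J(z)^{-1}F(z)=J(z)^{-1}\int_0^1[J(z)-J(z^*+t(z-z^*))](z-z^*)\,dt,$$

there is $K$ such that (9) and $|J^{-1}|\le K$ hold on $U$. Shrink $U$ to a radius $r\le1/(2K)$. Then (9) gives $|z-z^*|\le K|F(z)|+\frac12|z-z^*|$, so (10) also holds on $U$.

It remains to ensure that $X\times\{v\}\subset U$. For $|x-x^*|\le r$ and any $v$, we have

$$v-y^*=(N'N)^{-1}N'[\nabla L_b(x,v)-\nabla L_b(x,y^*)].$$

The matrix $(N'N)^{-1}N'$ is bounded for these $x$, and $\nabla L_b(x,y^*)\to0$ as $x\to x^*$. Hence, for sufficiently small $\epsilon$ and $\rho\le r/2$, the hypotheses force $|v-y^*|\le r/2$, which gives the inclusion. □

We now fix the constants of the proposition. By the lemma applied at $z^*$, the function $L_b(\cdot,y^*)$ is strictly convex on $X$. Its gradient vanishes at $x^*$, so there is $\beta>0$ such that

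$$L_b(\xi,y^*)\ge f(x^*)+\beta\qquad\text{for }|\xi-x^*|=\rho.$$

Decrease $\epsilon$, if necessary, so that $\rho\epsilon\le\beta/2$. Let $D$ bound $|y-y^*|$ on $Y$, and set

$$M=4K+2b,\qquad \hat M=KM^2,\qquad c^*=\max\{b+D^2/\beta,\ \gamma/\epsilon,\ M(1+\delta)\}.$$

Given $c,y,a$ as in the proposition, put

$$k=c-b,\qquad \phi(\xi)=L_c(\xi,y)-a'(\xi-x^*).$$

Then $k>D^2/\beta$ and $|a|\le\epsilon$.

**Proof of (a).** For every $\xi$,

$$L_c(\xi,y)-L_b(\xi,y^*)=(y-y^*)'h(\xi)+\tfrac12k|h(\xi)|^2\ge-D^2/(2k)>-\beta/2.$$

On the boundary of $X$, therefore,

$$\phi(\xi)>f(x^*)+\beta/2-\rho\epsilon\ge f(x^*)=\phi(x^*).$$

Thus $\phi$ attains its minimum over $X$ at an interior point, and that point solves (5).

Now let $x\in X$ be *any* solution of (5), and put

$$v=y+kh(x). \tag{11}$$

Completing the square gives, for all $\xi$,

$$L_c(\xi,y)=L_b(\xi,v)+\tfrac12k|h(\xi)-h(x)|^2-\tfrac12k|h(x)|^2. \tag{12}$$

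Differentiating once and twice in $\xi$ at $\xi=x$, we obtain

$$a=\nabla L_b(x,v),\qquad B=H+kNN'. \tag{13}$$

Since $|a|\le\epsilon$, the lemma applies to $z=(x,v)$. Hence $N$ has rank $m$ and $B$ is positive definite.

Moreover, $L_b(\xi,v)-a'\xi$ is strictly convex on $X$ and stationary at $x$, so $x$ is its only minimizer over $X$. The term $|h(\xi)-h(x)|^2$ is also minimized at $x$. By (12), $x$ is the only minimizer of $\phi$ over $X$. As $\phi$ does not depend on the solution chosen, the solution is unique.

**Proof of (b).** Keep $z=(x,v)$, and abbreviate $h(x)$ to $h$. By (13), $F(z)=(a,h)$, so $|F(z)|\le(1+\delta)|h|$. Since $\tilde y=v+bh$, inequality (10) yields

$$E:=\max\{|z-z^*|,\ |\tilde y-y^*|\}\le\tfrac12M(1+\delta)|h|.$$

On the other hand, $c|h|=|\tilde y-y|\le|y-y^*|+E$. Because $c>M(1+\delta)$, it follows that

$$E\le\tfrac12M(1+\delta)|y-y^*|/c+\tfrac12E.$$

Thus

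$$E\le M(1+\delta)|y-y^*|/c, \tag{14}$$

which proves (6) and (7).

Finally, let $(p,q)=J(z)^{-1}F(z)$, so that $Hp+Nq=a$ and $N'p=h$. By (13),

$$Bp+N(q-kh)=a.$$

Multiplication by $N'B^{-1}$ gives

$$h-N'B^{-1}a=(N'B^{-1}N)(kh-q).$$

Hence, by (4) and (11), $\hat y=y+kh-q=v-q$. This identifies $\hat y-y^*$ as the second block of $z-z^*-J(z)^{-1}F(z)$. By (9), $|\hat y-y^*|\le KE^2$, and (8) follows from (14). □
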